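# The Size of Optimal Surrogate Multipliers for Quasiconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suzuki and Kuroiwa characterized surrogate strong and min-max duality by the constraint qualification S-CCCQ. We ask how small the multiplier in their theorem can be chosen, for feasible quasiconvex programs on $\mathbb R^n$ with finite-valued convex constraints. For a matrix-convex constraint, rank $n$ is sufficient and can be necessary, although Lagrange multipliers need rank less than $\sqrt{2n}$. For real-valued constraints, $2n-1$ nonzero components are sufficient and can be necessary. For any finite-dimensional closed convex ordering cone with nonempty interior, a face of the polar cone of dimension at most $n(n+5)/2$ is sufficient, and dimension $n(n+1)/2$ can be necessary. The lower bounds hold for linear objectives and continuously differentiable systems satisfying S-CCCQ.

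**Key words:** *surrogate duality, quasiconvex programming, constraint qualification, rank of multipliers, Helly-type theorem.*

**Mathematics Subject Classification:** *90C26, 90C46, 52A35.*

## 1 Introduction

In duality theory, a constraint qualification provides a multiplier which certifies the optimal value. For convex programs in $n$ variables, a Lagrange multiplier can be chosen small whenever one exists. By Carathéodory's theorem, $n$ nonzero components are enough. For conic constraints, the dimension count of Dubins [4] and Pataki [9] gives a multiplier in a face of dimension at most $n$. For semidefinite constraints, this is the rank bound $r(r+1)/2\le n$ of Barvinok [1] and Pataki [9].

In quasiconvex programming, the corresponding tool is surrogate duality, see [5, 8]. Suzuki and Kuroiwa [12] introduced the closed cone constraint qualification for surrogate duality (S-CCCQ). In [13], they proved that it characterizes both surrogate strong duality and surrogate min-max duality for upper semicontinuous (usc) quasiconvex objectives. Their examples show that optimal surrogate multipliers can exist when Lagrange multipliers do not. Each multiplier exhibited there uses at most one constraint, which raises the question whether their theorem can be strengthened by the bounds above.

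The closest earlier results are Helly-type theorems. Bohnenblust, Karlin and Shapley [2] reduce a combination of convex functions which is positive on a compact convex set to $n+1$ terms. Rockafellar [10, Theorem 21.3] replaces compactness by a recession condition, and Borwein [3] reduces semi-infinite programs to $n$ constraints under regularity assumptions. However, an optimal surrogate constraint has to be positive on a strict level set, which is usually not closed, and its infimum there may be zero. These theorems do not cover this situation. For degenerate conic linear programs, Liu and Pataki [7] bound the length of certificates made of several multipliers. We know of no corresponding results on the size of a single surrogate multiplier.

In this paper, we show that all three Lagrange bounds fail under S-CCCQ, and we find what replaces them. The optimal bound on the rank is $n$, and the optimal bound on the number of nonzero components is $2n-1$. Over all finite-dimensional cones with nonempty interior, the optimal bound on the dimension of the face is $n^2/2+O(n)$. We do not determine the linear term. The upper bounds require no constraint qualification, differentiability, or semicontinuity of the objective.

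Section 2 fixes notation. Section 3 proves the upper bounds. Section 4 compares them with the Lagrange bounds and gives the examples which prove the lower bounds.

## 2 Preliminaries

Let $n\ge1$. Let $Y$ be a finite-dimensional space and $K\subset Y$ a closed convex cone with nonempty interior. Then the positive polar cone
$$K^+=\{\lambda\in Y^*\mid \langle\lambda,y\rangle\ge0\ \text{ for all }y\in K\}$$
is pointed. For $\lambda\in K^+$, let $F_\lambda$ be the smallest face of $K^+$ containing $\lambda$. We write $y\le_K z$ if $z-y\in K$. A map $g:\mathbb R^n\to Y$ is $K$-convex if $\lambda\circ g$ is convex for every $\lambda\in K^+$.

We denote by $\mathbb S^m_+$ the cone of real positive semidefinite $m\times m$ matrices, with the trace inner product. If $\lambda\in\mathbb S^m_+$ has rank $r$, then $F_\lambda$ is a copy of $\mathbb S^r_+$ and has dimension $r(r+1)/2$. As in [13], we also admit $Y=\mathbb R^I$ and $K=\mathbb R^I_+$ for an arbitrary index set $I$. In this case $K^+=\mathbb R^{(I)}_+$ consists of the nonnegative vectors with finite support.

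Throughout, $g$ is continuous and $K$-convex, $C\subset\mathbb R^n$ is closed and convex, and $A=C\cap g^{-1}(-K)$ is nonempty. For $f:\mathbb R^n\to\overline{\mathbb R}$ and $\lambda\in K^+$, put
$$B_\lambda=\{x\in C\mid\lambda\circ g(x)\le0\},\qquad \sigma_f(\lambda)=\inf_{x\in B_\lambda}f(x).$$
Since $A\subset B_\lambda$, we have $\sigma_f(\lambda)\le\inf_A f$. If equality holds, $\lambda$ is called an *optimal surrogate multiplier*. A function $f$ is quasiconvex if its lower level sets are convex, and quasiaffine if $f$ and $-f$ are quasiconvex.

Let $\delta^*_B$ denote the support function of a set $B$. By [13, Lemma 3.1], S-CCCQ means that $\bigcup_{\lambda\in K^+}\operatorname{epi}\delta^*_{B_\lambda}$ is closed. In particular, it holds if $B_\lambda=A$ for some $\lambda$.

**Theorem 2.1** ([13, Theorem 3.3])**.** *The following are equivalent:*

(i) *S-CCCQ holds,*

(ii) *$\inf_A f=\max_{\lambda\in K^+}\sigma_f(\lambda)$ for every usc quasiconvex $f$,*

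(iii) *for some $x_0\in A$, we have $f(x_0)=\max_{\lambda\in K^+}\sigma_f(\lambda)$ for every usc quasiaffine $f$ minimized over $A$ at $x_0$.*

We use Helly's and Radon's theorems, separation, and the almost everywhere differentiability of convex functions without further reference.

## 3 Upper Bounds on the Size of Surrogate Multipliers

We first prove four lemmas. In all of them, $Y\neq\{0\}$ is finite-dimensional and $\lambda\in\operatorname{int}K^+$. Then $K$ is pointed, and we scale the norm of $Y$ so that
$$\|y\|\le\langle\lambda,y\rangle\quad\text{for all }y\in K.\tag{1}$$

The first lemma is a form of the scalarization of vector subgradients, see Zowe [14]. We include a proof.

**Lemma 3.1.** *If $\ell$ is affine and $\ell\le\lambda\circ g$, then there is an affine map $L\le_K g$ with $\lambda\circ L=\ell$.*

*Proof.* Let $\mathcal M=\{\lambda\circ L\mid L\text{ affine},\ L\le_K g\}$. This set is convex and is stable under subtraction of nonnegative constants. It is also closed. Indeed, if $\lambda\circ L_k$ converges, then (1) bounds $g(x)-L_k(x)$ for each $x$, so a subsequence of $(L_k)$ converges.

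Since $K^+$ contains a basis of $Y^*$, the map $g$ is differentiable almost everywhere. Its tangent maps satisfy $L\le_K g$. Hence the finite convex function $\sup\mathcal M$ equals $\lambda\circ g$ on a dense set, and so everywhere.

Thus $\mathcal M=\{\langle v,\cdot\rangle-\alpha\mid(v,\alpha)\in\operatorname{epi}p\}$ for a proper closed convex function $p$ with Fenchel conjugate $p^*=\lambda\circ g$. Therefore $p=(\lambda\circ g)^*$, and $\ell\in\mathcal M$. □

The second lemma is the usual step of moving to a smaller face.

**Lemma 3.2.** *Let $L$ be affine with $L(0)\in-K$. Let $\nu\in Y^*\setminus\{0\}$ be such that $\nu\circ L$ is constant. Then the line $\lambda+\mathbb R\nu$ contains a point $\mu\in\operatorname{bd}K^+$ such that $\mu\circ L-\lambda\circ L$ is a nonnegative constant.*

*Proof.* If $\nu\circ L\ne0$, choose the sign of $\nu$ so that this constant is positive. Then $\nu\notin K^+$, because $L(0)\in-K$. If $\nu\circ L=0$, choose the sign so that $\nu\notin K^+$, which is possible since $K^+$ is pointed. In both cases the ray $\lambda+\mathbb R_+\nu$ leaves $K^+$. Let $\mu$ be its last point in $K^+$. □

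Such a $\nu$ exists in every subspace of $Y^*$ whose dimension exceeds the rank of the linear part of $L$.

**Lemma 3.3.** *Assume that $g(0)\in-K$ and that $\lambda\circ g>0$ on a nonempty convex set $S$. After replacing $\lambda$ by another point of $\operatorname{int}K^+$ if necessary, we can write $g=L+h$, where $L$ is affine, $h$ is $K$-convex with values in $K$,*
$$\ell:=\lambda\circ L\ge0\ \text{ on }S,\qquad \lambda\circ h>0\ \text{ on }S_0:=\{x\in S\mid\ell(x)=0\},$$
*and one of the following holds:*

(I) *$\ell$ is not identically zero,*

(II) *$\ell=0$, $h(0)=0$, and $L$ is linear of rank at most $n-1$.*

*Proof.* Separate $\operatorname{epi}(\lambda\circ g)$ from $S\times(-\infty,0]$. Since $\lambda\circ g$ is finite everywhere, the hyperplane is not vertical. It gives an affine $\ell\le\lambda\circ g$ with $\ell\ge0$ on $S$. Take $L$ from Lemma 3.1 and put $h=g-L$.

It remains to treat $\ell=0$. Then $L(0)\le_K g(0)\le_K0$ and (1) give $L(0)=g(0)=h(0)=0$. Suppose that $L$ has rank $n$. Since $0\notin S$, there is a nonzero linear function $v$ with $v\ge0$ on $S$. Choose $\nu$ with $\nu\circ L=v$. For large $t$, the point $\lambda'=\nu+t\lambda$ lies in $\operatorname{int}K^+$ and satisfies $\lambda'\circ L=v$. As $h$ has no zero in $S$, we have $\lambda'\circ h>0$ on $S$. So (I) holds for $\lambda'$. □

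In the situation of Lemma 3.3, we have $L(0)\in-K$. If $\mu\in K^+$ and $\mu\circ L=\ell+c$ with a constant $c\ge0$, then
$$c>0\ \text{ or }\ \mu\circ h>0\text{ on }S_0\quad\Longrightarrow\quad\mu\circ g>0\text{ on }S.\tag{2}$$

The next lemma is the main step for general cones. It shows that quadratically many linear equations on $\mu$ keep $\mu\circ h$ strictly positive, even if $S_0$ is neither closed nor bounded. The proof rescales by bases of maximal determinant, as in Auerbach's lemma.

**Lemma 3.4.** *Let $h:\mathbb R^n\to K$ be $K$-convex. Let $S_0$ be a nonempty convex set of dimension $N-1$ on which $\lambda\circ h>0$. Then there is a subspace $V\subset Y$ with $\dim V\le N(N+1)/2$ such that $\mu\circ h>0$ on $S_0$ for all $\mu\in K^+\cap(\lambda+V^\perp)$.*

*Proof.* Identify the affine hull of $S_0$ with $\mathbb R^{N-1}\times\{1\}\subset\mathbb R^N$. Put $G(tx)=th(x)$ for $x$ in this affine hull and $t\ge0$. The map $G$ is positively homogeneous and $K$-convex, with values in $K$.

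*Step 1: rescaling.* Let $\mathcal P$ be the family of convex cones generated by finite subsets of $S_0$ which span $\mathbb R^N$. For $P\in\mathcal P$, the set $\{z\in P\mid\lambda\circ G(z)\le1\}$ is compact. Choose $z_1,\dots,z_N$ in it with maximal $|\det(z_1,\dots,z_N)|$. Let $T_P$ be the linear map sending the unit vector $e_i$ to $z_i$, and put $E_P=T_P^{-1}P$ and $G_P=G\circ T_P$. Then
$$e_i\in E_P,\qquad \lambda\circ G_P(e_i)\le1,\qquad \|u\|_\infty\le\lambda\circ G_P(u)\quad(u\in E_P),\tag{3}$$
where the last inequality follows from maximality and Cramer's rule.

Let $\mathcal J_P$ be the convex cone of linear maps $J:\mathbb R^N\to Y$ such that $J\le_K tG_P$ on $E_P$ for some $t\ge0$. We claim that for each $u\in E_P$ with $\|u\|_\infty=1$, some $J\in\mathcal J_P$ satisfies
$$\langle\lambda,Ju\rangle=1,\qquad\|Je_i\|\le8N+2\quad(i=1,\dots,N).\tag{4}$$

Choose $\eta_i\in[\frac1{8N},\frac1{4N}]$ such that $G_P$ is differentiable at $y=u+\sum_i\eta_ie_i$, and let $J$ be the derivative. By homogeneity and convexity, $Jy=G_P(y)$ and $J\le_K G_P$ on $E_P$. Put $a=\langle\lambda,Ju\rangle$ and $k_i=G_P(e_i)-Je_i\in K$. Since $y\in E_P$ and $\|y\|_\infty\ge3/4$, (1) and (3) give
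$$a=\lambda\circ G_P(y)-\sum_i\eta_i\,\lambda\circ G_P(e_i)+\sum_i\eta_i\langle\lambda,k_i\rangle\ \ge\ \frac12+\frac1{8N}\sum_i\|k_i\|.$$
Hence $a\ge1/2$ and $\|Je_i\|\le1+8Na\le(8N+2)a$. So $J/a$ satisfies (4).

*Step 2: passing to the limit.* The family $\mathcal P$ is directed by inclusion. Fix an ultrafilter on $\mathcal P$ containing every set $\{P\mid P\supset P_0\}$ with $P_0\in\mathcal P$. All limits below are taken along it. Define the convex cones
$$E=\{\lim u_P\mid u_P\in E_P,\ (u_P)\text{ bounded}\},\qquad \mathcal J=\{\lim J_P\mid J_P\in\mathcal J_P,\ (J_P)\text{ bounded}\}.$$
The cone $E$ is closed, because it is the zero set of the Lipschitz function $\lim\operatorname{dist}(\cdot,E_P)$. Each $E_P$ lies in a half-space through the origin. Taking the limit of the unit normals, we see that $E\neq\mathbb R^N$. Moreover:

(a) For each $u\in E\setminus\{0\}$, there is $J\in\mathcal J$ with $\langle\lambda,Ju\rangle>0$.

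(b) If $\mu\in K^+$ and $\mu\circ h(x)=0$ for some $x\in S_0$, then there is $u\in E\setminus\{0\}$ with $\langle\mu,Ju\rangle\le0$ for all $J\in\mathcal J$.

For (a), write $u=\lim u_P$, apply (4) to $u_P/\|u_P\|_\infty$ whenever $u_P\neq0$, and take the limit. For (b), the cones $P$ containing $x$ form a set in the ultrafilter. For these $P$, put $u_P=T_P^{-1}x/\|T_P^{-1}x\|_\infty$. Then $\mu\circ G_P(u_P)=0$, so $\langle\mu,J_Pu_P\rangle\le0$ for all $J_P\in\mathcal J_P$. Take $u=\lim u_P$.

*Step 3: a triangular system.* We have
$$\{\lambda\circ J\mid J\in\mathcal J\}-E^+=\mathbb R^N.\tag{5}$$
Otherwise, some $u\ne0$ would be nonpositive on this convex cone. Then $u\in E^{++}=E$, contradicting (a).

Let $b_1,\dots,b_k$ be a basis of $M=E\cap(-E)$, so $k\le N-1$. The elements of $E^+$ vanish on $M$. Hence (5) gives $J_1,\dots,J_k\in\mathcal J$ with $\langle\lambda,J_ib_j\rangle=\delta_{ij}$. Let $w$ be a relative interior point of $E^+$, so that $w$ is positive on $E\setminus M$. By (5), there is $J_0\in\mathcal J$ such that $J_*=J_0+J_1+\dots+J_k$ satisfies $\lambda\circ J_*-w\in E^+$.

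Let $V$ be spanned by the range of $J_*$ and the vectors $J_ib_j$ with $1\le i\le j\le k$. Then
$$\dim V\le N+\frac{k(k+1)}2\le\frac{N(N+1)}2.$$

Suppose that $\mu\in K^+\cap(\lambda+V^\perp)$ and that $\mu\circ h$ has a zero in $S_0$. For $u$ from (b),
$$0\ge\sum_{i=0}^k\langle\mu,J_iu\rangle=\langle\lambda,J_*u\rangle\ge\langle w,u\rangle\ge0.$$
Thus $u\in M$, and $\langle\mu,J_iu\rangle=0$ for every $i$. The matrix $(\langle\mu,J_ib_j\rangle)_{i,j=1}^k$ is triangular with unit diagonal. Hence $u=0$, a contradiction. □

We can now prove the upper bounds.

**Theorem 3.5.** *Let $f:\mathbb R^n\to\overline{\mathbb R}$ be quasiconvex and $\lambda\in K^+$. In each of the following cases, there is $\mu\in\Lambda$ with $\sigma_f(\mu)\ge\sigma_f(\lambda)$:*

(i) *$Y$ is finite-dimensional, $\operatorname{int}K\ne\emptyset$, and $\Lambda=\{\mu\in K^+\mid\dim F_\mu\le n(n+5)/2\}$,*

(ii) *$K=\mathbb S^m_+$ and $\Lambda=\{\mu\in\mathbb S^m_+\mid\operatorname{rank}\mu\le n\}$,*

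(iii) *$K=\mathbb R^I_+$ and $\Lambda=\{\mu\in\mathbb R^{(I)}_+\mid\mu\text{ has at most }2n-1\text{ nonzero components}\}$.*

*Proof.* We may assume that $0\in A$. The set $S=\{x\in C\mid f(x)<\sigma_f(\lambda)\}$ is convex, and $\sigma_f(\mu)\ge\sigma_f(\lambda)$ holds exactly when $\mu\circ g>0$ on $S$. If $S$ is empty, take $\mu=0$. Otherwise, fix $S$. By induction on $\dim F_\lambda$, it is enough to show the following: if $\lambda\notin\Lambda$ and $\lambda\circ g>0$ on $S$, then $\mu\circ g>0$ on $S$ for some $\mu$ in the relative boundary of $F_\lambda$.

Replace $Y^*$ by the span of $F_\lambda$, $Y$ by the corresponding quotient, and $K$ by the positive polar of $F_\lambda$. Then $K^+=F_\lambda$ and $\lambda\in\operatorname{int}K^+$. In case (ii), this compresses $g$ to the range of $\lambda$. In case (iii), it deletes the constraints with $\lambda_i=0$. Apply Lemma 3.3. We look for $\mu\in\operatorname{bd}K^+$.

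In all three cases $\dim Y>n$. So if $S_0=\emptyset$, Lemma 3.2 and (2) finish the proof. Assume that $S_0\neq\emptyset$. Then in case (I), $H=\ell^{-1}(0)$ is a hyperplane containing $S_0$.

(i) Take $V$ from Lemma 3.4. The sum of $\dim V$ and the rank of the linear part of $L$ is at most
$$\frac{n(n+1)}2+n\ \text{ in case (I)},\qquad\frac{(n+1)(n+2)}2+n-1=\frac{n(n+5)}2\ \text{ in case (II)}.$$
Both numbers are less than $\dim Y$. Hence Lemma 3.2 applies to some $\nu\in V^\perp$, and we conclude by Lemma 3.4 and (2).

(ii) Now $K=\mathbb S^r_+$ with $r>n$. We first show that
$$W=\{w\in\mathbb R^r\mid h(x)=ww^T\text{ for some }x\in S_0\}$$
spans a subspace of dimension at most $n$. Suppose that $x_1,\dots,x_{n+1}\in S_0$ satisfy $h(x_i)=w_iw_i^T$ with $w_1,\dots,w_{n+1}$ linearly independent. In case (I), apply Radon's theorem to these points in $H$. In case (II), add $x_0=0$ and $w_0=0$, and apply it in $\mathbb R^n$. We obtain disjoint index sets $I_1,I_2$ and a point
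$$z\in\operatorname{co}\{x_i\mid i\in I_1\}\cap\operatorname{co}\{x_i\mid i\in I_2\}.$$
One of the two sets omits the index $0$, so $z\in S_0$. By $K$-convexity, the range of the positive semidefinite matrix $h(z)$ lies in $\operatorname{span}\{w_i\mid i\in I_p\}$ for $p=1,2$. Hence $h(z)=0$, a contradiction.

Thus $W$ lies in a subspace $M\subset\mathbb R^r$ of dimension $r-1$. The symmetric matrices whose quadratic form vanishes on $M$ form a space of dimension $r>n$. Apply Lemma 3.2 with $\nu$ in this space. The resulting $\mu$ is singular, and it is positive definite on $M$. So its kernel is spanned by one vector $w\notin M$.

If $\mu\circ h(x)=0$ for some $x\in S_0$, then $h(x)$ is a positive multiple of $ww^T$. This contradicts $W\subset M$. Hence (2) applies.

(iii) Now $K=\mathbb R^m_+$ with $m\ge2n$. For $J\subset\{1,\dots,m\}$, consider the convex set
$$Z_J=\{x\mid h_j(x)=0\text{ for all }j\in J\}.$$
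The functions $h_1,\dots,h_m$ have no common zero in $S_0$. We apply Helly's theorem, in $H$ in case (I), and in $\mathbb R^n$ in case (II), where $0$ belongs to every $Z_J$. It gives a set $J$ for which one of the following holds:

- case (II) holds, $|J|\le n$, and $S_0\cap Z_J=\emptyset$;
- case (I) holds, $|J|\le n-1$, and $S_0\cap Z_J=\emptyset$;
- case (I) holds, $|J|=n$, and $H\cap Z_J=\emptyset$.

In the first two situations, $m-|J|$ exceeds the rank of the linear part of $L$. So Lemma 3.2 applies to some $\nu$ vanishing on $J$. Then $\mu_j=\lambda_j>0$ for $j\in J$, and (2) applies.

In the third situation, the vectors $\nu$ whose restriction $\nu_J$ is a multiple of $\lambda_J$ form a space of dimension $m-n+1>n$. Lemma 3.2 gives $\mu\in\operatorname{bd}\mathbb R^m_+$ with $\mu_J=\tau\lambda_J$ and $\mu\circ L=\ell+c$, where $\tau,c\ge0$. If $\tau>0$ or $c>0$, then (2) applies.

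Otherwise, $\xi=\lambda-\mu$ satisfies $\xi_J=\lambda_J$ and $\xi\circ L=0$. If $\xi$ has a negative component, the ray $\lambda+\mathbb R_+\xi$ meets $\operatorname{bd}\mathbb R^m_+$ at a point which is positive on $J$, and (2) applies to that point.

Finally, let $\xi\ge0$. From $\langle\xi,L(0)\rangle=0$ and $L(0)\le g(0)\le0$, we get $L_i(0)=h_i(0)=0$ whenever $\xi_i>0$. Hence $0\in Z_J$, so $0\notin H$ and $\ell(0)<0$. It follows that $L_i(0)<0$ for some $i$, so $\xi\in\operatorname{bd}\mathbb R^m_+$. The convex set $Z_J$ contains $0$ and misses $H$. Therefore $\ell<0$ on $Z_J$, and $Z_J\cap S=\emptyset$. Thus $\xi\circ g=\xi\circ h>0$ on $S$. □

This strengthens Theorem 2.1 as follows.

**Corollary 3.6.** *In each case of Theorem 3.5, the following are equivalent:*

(i) *S-CCCQ holds,*

(ii) *$\inf_A f=\max_{\lambda\in\Lambda}\sigma_f(\lambda)$ for every usc quasiconvex $f$,*

(iii) *for some $x_0\in A$, we have $f(x_0)=\max_{\lambda\in\Lambda}\sigma_f(\lambda)$ for every usc quasiaffine $f$ minimized over $A$ at $x_0$.*

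*Proof.* By Theorem 3.5, a quasiconvex $f$ has an optimal surrogate multiplier in $K^+$ if and only if it has one in $\Lambda$. Now use Theorem 2.1. □

## 4 Comparisons

We first recall why Lagrange multipliers are smaller.

**Remark 4.1.** Let $f$ be real-valued and convex, and let $\beta=\inf_C(f+\lambda\circ g)$ be finite. Separation gives an affine $\ell\le\lambda\circ g$ with $f+\ell\ge\beta$ on $C$. Pass to $F_\lambda$ as above. If $\dim F_\lambda>n$, then Lemmas 3.1 and 3.2 give $\mu$ in a smaller face with $\mu\circ g\ge\ell$. Repeating this gives the classical bound $\dim F_\mu\le n$.

The same bound holds for optimal surrogate multipliers of a usc quasiconvex $f$ if the system satisfies CCCQ, the condition which characterizes Lagrange strong duality [6]. Indeed, if the open set $\{x\mid f(x)<\inf_Af\}$ is nonempty, there is a linear $v$ with $v<\inf_Av$ on it. Any Lagrange multiplier for $v$ is then an optimal surrogate multiplier for $f$. So, among the systems satisfying S-CCCQ, only those which fail CCCQ can need larger multipliers for usc objectives.

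**Theorem 4.2.** *Let $n\ge1$, and let $K=\mathbb S^n_+$ or $K=\mathbb R^{2n-1}_+$.*

(i) *There are a continuously differentiable $K$-convex map $g$ on $C=\mathbb R^n$ and a linear function $f$ such that S-CCCQ holds, $\min_Af=0$, and $\sigma_f(\mu)<0$ for every $\mu\in\operatorname{bd}K^+$.*

(ii) *On $\mathbb R^{n+1}$, there are a continuous $K$-convex map, a closed convex cone $C$, and a linear function $f$ such that S-CCCQ holds, $\min_Af=0$, and $\sigma_f(\mu)=-\infty$ for every $\mu\in\operatorname{bd}K^+$.*

In (i), every optimal surrogate multiplier is interior to $K^+$. For $K=\mathbb S^n_+$, it has rank $n$, and its face has dimension $n(n+1)/2$. For $K=\mathbb R^{2n-1}_+$, it has $2n-1$ nonzero components. Part (ii) shows that smaller multipliers need not even approximate the optimal value. The next three examples prove the theorem.

**Example 4.3** (S-CCCQ and rank $n$)**.** For $n=1$, take $g(t)=t^2$ and $f(t)=-t$. Let $n\ge2$, and write the variable as $(x,t)\in\mathbb R^{n-1}\times\mathbb R$. Define
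$$p_1(x)=x_1,\qquad p_{j+1}(x)=x_{j+1}+\sqrt{p_j(x)}\quad(1\le j\le n-2),$$
where $\sqrt a=-\infty$ for $a\in[-\infty,0)$. Chains of this kind are familiar from examples on error bounds, see Sturm [11]. The function $p=p_{n-1}$ is usc and concave, and $p(0)=0$.

Suppose that the first nonzero coordinate $w_k$ of $w\in\mathbb R^{n-1}$ is positive. Then
$$p(sw)>0\quad\text{for all small }s>0.\tag{6}$$
Indeed, $p_k(sw)=sw_k$. If $p_j(sw)\ge sw_k$, then $p_{j+1}(sw)\ge sw_{j+1}+\sqrt{sw_k}\ge sw_k$ for small $s$.

Let $\psi$ be the squared Euclidean distance to the closed convex set $\{(x,t)\mid t\le p(x)\}$. It is convex and has a Lipschitz gradient. Put
$$g(x,t)=\begin{pmatrix}xx^T&x\\x^T&\psi(x,t)\end{pmatrix},\qquad f(x,t)=-t.$$
The quadratic form of $g(x,t)$ at a vector $(u,a)$ is $\langle u,x\rangle^2+2a\langle u,x\rangle+a^2\psi(x,t)$. Hence $g$ is $\mathbb S^n_+$-convex. We have $A=\{0\}\times(-\infty,0]$, so $\min_Af=0$. Since $\operatorname{tr}g=\|x\|^2+\psi$, the identity matrix $\lambda$ satisfies $B_\lambda=A$. Thus S-CCCQ holds.

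Let $\mu=\begin{pmatrix}Q&b\\b^T&c\end{pmatrix}\in\mathbb S^n_+$ be singular. Then
$$\mu\circ g(x,t)=x^TQx+2\langle b,x\rangle+c\,\psi(x,t).$$
We find points of $B_\mu$ with $t>0$ arbitrarily close to the origin.

- Let $b\ne0$. Since $\psi(x,0)\le\|x\|^2$, we have $\mu\circ g(-sb,0)=-2s\|b\|^2+O(s^2)<0$ for small $s>0$. By continuity, $(-sb,t)\in B_\mu$ for small $t>0$.
- Let $b=0$ and $c=0$. Then $(0,t)\in B_\mu$ for all $t$.
- Let $b=0$ and $c>0$. Then $Q$ is singular. Choose $w\in\ker Q$ whose first nonzero coordinate is positive. For small $s>0$, (6) allows us to choose $0<t\le p(sw)$, and then $(sw,t)\in B_\mu$.

Hence $\sigma_f(\mu)<0$.

**Example 4.4** (S-CCCQ and $2n-1$ nonzero components)**.** Let $f(x)=-(x_1+\dots+x_n)$ and
$$g_j(x)=x_j^2+\sum_{i=1}^{n-1}x_i\quad(1\le j\le n),\qquad g_{n+i}(x)=-x_i\quad(1\le i\le n-1).$$
Give weight $1$ to the first $n$ constraints and weight $n$ to the others. Then $\lambda\circ g=\|x\|^2$. So $B_\lambda=A=\{0\}$, and S-CCCQ holds.

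Let $\mu\in\mathbb R^{2n-1}_+$ have a zero component. We have
$$\mu\circ g(x)=\sum_{j=1}^n\mu_jx_j^2+\langle w,x\rangle,\qquad w_i=\sum_{j=1}^n\mu_j-\mu_{n+i}\quad(i<n),\qquad w_n=0.$$
If $w\neq0$, put $d=-w+Re_n$, with $R$ so large that $f(d)<0$. Since $\langle w,d\rangle<0$, we have $sd\in B_\mu$ for small $s>0$. If $w=0$, then $\mu_j=0$ for some $j\le n$, and $se_j\in B_\mu$ for all $s>0$. Again $B_\mu$ contains points with $f<0$ arbitrarily close to the origin.

**Example 4.5** (S-CCCQ and an infinite gap)**.** Let $g$ and $f$ be as in Example 4.3 or 4.4, with variable $z\in\mathbb R^n$. Fix $e\in\operatorname{int}K$ and a smooth function $\chi$ which equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. On $\mathbb R^n\times\mathbb R$, define
$$G_0(z,\tau)=\begin{cases}\chi(\|z\|/\tau)\,\tau g(z/\tau),&\tau>0,\\0,&\tau\le0,\end{cases}\qquad\rho(z,\tau)=\max\Big\{0,\ \|(z,\tau)\|-\tfrac{\sqrt5}2\tau\Big\}.$$
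We claim that $G=G_0+R\rho e$ is $K$-convex for large $R$.

Let $\mu$ range over the compact set $\{\mu\in K^+\mid\langle\mu,e\rangle=1\}$. The function $\rho$ is convex. The function $\mu\circ G_0$ is convex where $\|z\|<\tau$, and it vanishes where $\|z\|>2\tau$. On the region $3\tau/4<\|z\|<3\tau$, it is positively homogeneous with a locally Lipschitz gradient. Its Hessian there exists almost everywhere, annihilates $(z,\tau)$, and has norm at most $R_0/\|(z,\tau)\|$, with $R_0$ independent of $\mu$. On the same region, the Hessian of $\rho$ is the orthogonal projection onto $(z,\tau)^\perp$, divided by $\|(z,\tau)\|$. Hence, for $R\ge R_0$, the function $\mu\circ G$ is locally convex away from the origin. It is continuous and $n+1\ge2$, so it is convex.

Consider the constraint map $G$, the set $C=\{(z,\tau)\mid\|z\|\le\tau/2\}$, and the objective $(z,\tau)\mapsto f(z)$. On $C\setminus\{0\}$, we have $G(z,\tau)=\tau g(z/\tau)$. Therefore the multiplier $\lambda$ of the original example still gives $B_\lambda=A$. So S-CCCQ holds, and the optimal value $0$ is attained at the origin.

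For $\mu\in\operatorname{bd}K^+$, the original example provides $z$ with $\|z\|\le1/2$, $\mu\circ g(z)\le0$, and $f(z)<0$. The ray through $(z,1)$ lies in the new set $B_\mu$. Hence $\sigma_f(\mu)=-\infty$.

Table 1 collects the bounds.

| constraint | measure of size | Lagrange: sufficient | surrogate: sufficient | surrogate: can be necessary |
|---|---|---|---|---|
| real-valued | nonzero components | $n$ | $2n-1$ | $2n-1$ |
| matrix-valued | rank | $\lfloor(\sqrt{8n+1}-1)/2\rfloor$ | $n$ | $n$ |
| finite-dimensional cone with interior | $\dim F_\lambda$ | $n$ | $n(n+5)/2$ | $n(n+1)/2$ |

Table 1 Size of optimal multipliers for problems in $n$ variables
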